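# PAC Learning Linear Thresholds from Label Proportions at the Fully Supervised Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a learner sees bags of feature-vectors and is told only what fraction of each bag is positive. Brahmbhatt, Saket and Raghuveer showed that linear threshold functions (LTFs) over a $d$-dimensional Gaussian can be learnt efficiently from bags of $k$ random positive and $q-k$ random negative instances. Their bound on the number of bags grows as $dq^8/\varepsilon^4$, times factors depending on the mean, the condition number and the offset.

We give a polynomial time proper learner that uses $O((d+\log(1/\delta))/(q\varepsilon))$ bags, plus a start-up term independent of $\varepsilon$. It works for every log-concave distribution and every $1\le k\le q-1$, and its guarantee is affine invariant. Once the class probabilities are taken into account, the leading term is optimal up to an absolute constant for each distribution, near each target, even among learners that see all the instance labels. For Gaussians we also prove information theoretic and statistical query lower bounds on the start-up term.

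## 1 Introduction

In *learning from label proportions* (LLP), training instances arrive in groups called *bags*. The learner is told how many instances of each bag are positive, but not which ones, and must produce a classifier for single instances. We study this problem for *linear threshold functions* (LTFs). These are the functions $\mathrm{pos}(a(x))$, where $a:\mathbb R^d\to\mathbb R$ is affine and $\mathrm{pos}(u)=\mathbb 1[u>0]$.

Fitting an LTF to worst case bags is NP-hard, even approximately [19, 20]. Brahmbhatt, Saket and Raghuveer [6] therefore considered random bags with $k$ positive and $q-k$ negative instances, drawn independently from the two class-conditional parts of an unknown Gaussian $N(\mu,\Sigma)$. Their general result [6, Thm. 1.5] is a polynomial time proper learner with error $\varepsilon$ and confidence $1-\delta$ that uses

$$O\left(\frac{d\,q^8}{\varepsilon^4}\,\log\frac d\delta\cdot\frac{\ell^2}{(\Phi(\ell)(1-\Phi(\ell)))^2}\Big(\frac{\lambda_{\max}}{\lambda_{\min}}\Big)^4\Big(\frac{\sqrt{\lambda_{\max}}+\|\mu\|}{\sqrt{\lambda_{\min}}}\Big)^4\right)\tag{1}$$

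bags. Here $\lambda_{\max},\lambda_{\min}$ are the extreme eigenvalues of $\Sigma$, $\Phi$ is the normal cdf, and $\ell$ is the signed distance from $\mu$ to the target hyperplane in standard deviations.

If all the labels were visible, about $d/(q\varepsilon)$ balanced bags would suffice. We show that an efficient learner attains this rate without seeing them.

**Main result** (Informal). For every log-concave distribution, every LTF and all $1\le k\le q-1$, a polynomial time algorithm finds an LTF of error $\varepsilon$ from $O((d+\log(1/\delta))/(q\varepsilon))+m_0$ bags, where $m_0$ does not depend on $\varepsilon$. If $k/q$ and the class probabilities are bounded away from $0$ and $1$, then $m_0\le d\cdot\mathrm{polylog}(q/\delta)$.

### 1.1 Related Work

The closest work is [6]. We know of no later improvement of (1). Extending it beyond Gaussians is posed there as future work. Class-conditional bags also appear in [17, 18, 21], where the two classes are separated by contrasting bags with different proportions. In our setting all bags have the same proportion.

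A statistical line of work, starting with [22], bounds the sample complexity of LLP for general classes. For bags of iid instances, Li, Chen, Javanmard and Mirrokni [14] show that matching the proportions learns a realizable class of VC dimension $d$ from $\tilde O(d/\varepsilon)$ bags. For LTFs this fitting problem is the NP-hard one mentioned above. Nearly optimal bounds for the square loss and for general losses, again with iid instances, are given in [7, 2].

With full supervision, homogeneous LTFs over isotropic log-concave distributions have sample complexity $\Theta((d+\log(1/\delta))/\varepsilon)$ [15, 5]. Our algorithm uses localization to a shrinking band around the current hypothesis, an idea from active and noise tolerant learning [4, 5, 3]. Our statistical query bound resembles the gap found in [8] for biased Gaussian halfspaces with label noise.

Secs. 1.2–1.4 give the model, the results and an overview. Sec. 2 collects facts about log-concave distributions and Sec. 3 analyses the bag statistics. Sec. 4 proves the upper bound and Sec. 5 the lower bounds.

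### 1.2 Problem Definition

Throughout, $d\ge2$, $q\ge 2$, $1\le k\le q-1$ and $0<\delta\le1/4$. The distribution $\mathcal D$ has a log-concave density on $\mathbb R^d$. The target $f$ is an LTF with $p_j:=\mathcal D(f=j)>0$ for $j=0,1$. Let $\mathcal D_j$ be $\mathcal D$ conditioned on $f=j$, with mean $\mu_j$ and covariance $\Sigma_j$.

**Definition 1.1** (Bag Oracle [6]). A call to $\mathsf{Ex}(f,\mathcal D,q,k)$ returns $k_1:=k$ samples from $\mathcal D_1$ and $k_0:=q-k$ samples from $\mathcal D_0$, all independent, in uniformly random order.

For $k\ne q/2$ put $\mathrm{err}(h)=\mathcal D(h\ne f)$. For $k=q/2$ the targets $f$ and $1-f$ generate the same bags, so as in [6] we put $\mathrm{err}(h)=\min\{\mathcal D(h\ne f),\mathcal D(h\ne 1-f)\}$. Running time counts arithmetic operations and calls to a symmetric eigensolver.

### 1.3 Our results

Write
$$\alpha=\frac kq,\qquad \beta=\alpha(1-\alpha),\qquad p_*=\min(p_0,p_1),\qquad d_\delta=d+\log\frac1\delta,\qquad \Lambda=\frac{k_1}{p_1}+\frac{k_0}{p_0}\ \ge q .$$
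Let $v=\mu_1-\mu_0$, and let $\kappa$ be the least number with $\Sigma_0+\Sigma_1+vv^{\mathsf T}\preceq\kappa\Sigma_j$ for both $j$. This parameter is affine invariant. We show in Appendix A.3 that $\kappa=O(p_*^{-2}\log^2(1/p_*))$ always, and $\kappa=O(1+\ell^4)$ for Gaussians.

**Theorem 1.2.** *There are absolute constants $C,C_0$ and an algorithm with the following guarantee. Given $\delta$, $k$ and $m$ bags from $\mathsf{Ex}(f,\mathcal D,q,k)$, where*
$$m\ \ge\ m_0:=C_0\Big(\frac{\kappa}{\beta^2}\big(d+\log^2\tfrac1\delta\big)+\big(d+\log\tfrac q\delta\big)\log q\Big),$$
*it runs in time $\mathrm{poly}(m,q,d)$ and, with probability at least $1-\delta$, outputs an LTF $h$ with*
$$\mathrm{err}(h)\le \frac{C\,(d+\log(1/\delta))}{\Lambda m}.$$

The algorithm is not given $\mathcal D$, $p_1$ or $\kappa$. In the setting of (1) we obtain the following.

**Corollary 1.3.** *For $\mathcal D=N(\mu,\Sigma)$ with any mean and any positive definite covariance, error $\varepsilon$ is achieved with probability $1-\delta$, in polynomial time, from*
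$$O\left(\frac{d+\log(1/\delta)}{q\,\varepsilon}+\frac{1+\ell^4}{\beta^2}\big(d+\log^2\tfrac1\delta\big)+\big(d+\log\tfrac q\delta\big)\log q\right)\ \text{ bags.}$$

Thus $q^8/\varepsilon^4$ becomes $1/(q\varepsilon)$, and the mean and the condition number disappear. The offset enters only an additive term, polynomially instead of exponentially. Note that $1/\beta\le 2q$ always. The case $q=2$, excluded from the theorems of [6], is covered. The bound has an additive $\log^2(1/\delta)$ where (1) has a multiplicative $\log(d/\delta)$.

The rate in Theorem 1.2 cannot be improved for any choice of $\mathcal D,f,q,k$.

**Theorem 1.4.** *There are absolute constants $c,C>0$ such that the following holds for all $\mathcal D,f,q,k$ and $\varepsilon\le cp_*$. There is a finite family of LTFs, each differing from $f$ on mass at most $C\varepsilon\le p_*/2$, such that achieving error $\varepsilon$ with probability $1-\delta$ for every target in the family requires at least $c\,d_\delta/(\Lambda\varepsilon)$ bags. This holds even if the learner knows $\mathcal D$ and sees the label of every instance.*

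All members of the family have the same $\Lambda$ as $f$, up to a factor $2$. Hiding the labels therefore costs a constant factor and the additive term $m_0$.

Our last result concerns that term. A $\mathrm{VSTAT}(n)$ oracle [9] takes a $[0,1]$-valued function of a whole bag. If the function has mean $\pi$, the oracle returns $\pi$ to within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$.

**Theorem 1.5.** *There is an absolute $c>0$ such that the following holds. Let $\mathcal D=N(0,I)$ and $f_u=\mathrm{pos}(u\cdot x-\ell)$ for unit vectors $u$, with $\ell$ chosen so that $p_1=\alpha$. Suppose a learner achieves error $c\beta$ with probability $3/4$ for every $u$.*

1. *If it samples bags, it needs at least $cd/\log q$ of them.*
2. *If it uses only $\mathrm{VSTAT}(n)$, where $1\le n\le cd/(s\beta^2\log^2(1/\beta))$ and $1\le s\le cd/\log^2(1/\beta)$, it needs at least $e^s/(64nq)$ queries.*

For these targets $m_0$ equals $d/\beta^2$ up to factors polylogarithmic in $q/\delta$. Part 1 shows that this is nearly optimal when $\beta$ is a constant. Part 2 is evidence that efficient algorithms also need the factor $\beta^{-2}$.

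### 1.4 Our Techniques

**Class means.** The covariance of a single instance exceeds $1/q$ times the covariance of a bag sum by exactly $\beta vv^{\mathsf T}$. This is a rearrangement of the rank one identity of [6, Lemma B.2]. The algorithm of [6] takes one pair from each bag, which leaves a signal of order $\beta/q$. Bag sums keep the full signal, and give the class means up to the sign of $v$.

**Warm start.** Outside the Gaussian case the class means do not directly give the normal of the target. They do determine the label-dependent part of the perceptron loss, as in the mean operator method of [18, 17]. Minimizing this loss alone is too inaccurate when one class has little mass near the boundary. We add a small penalty, in the spirit of quantile regression [12], which presses the hyperplane against the class whose mean is closer to it.

**Localized Newton steps.** Let the hypothesis be $t+\Delta$, where $f=\mathrm{pos}(t)$ and $\Delta$ has size $\theta$. We correlate a predicted label sum with the sum of the instances in a band of width $O(\theta)$. Only instances near the boundary contribute to either fluctuation. If a bag has about $\lambda\theta$ of them, then $O(d(1+1/(\lambda\theta)))$ bags suffice to halve $\theta$. Summing over the scales gives the rate.

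The difficulty is that the density of instances in a bag jumps across the true boundary, by an unknown and possibly huge ratio. We predict labels with a step function that is $0$ in the inner half of the band and $\pm2$ in the outer half. Its residual integrates to exactly $\Delta$ on *each* side of the boundary. The contributions of the two classes then add, whatever their ratio, and this produces the optimal parameter $\Lambda$.

## 2 Preliminaries

The symbols $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $u_\pm=\max(\pm u,0)$.

Let $\mathcal D_B=\alpha\mathcal D_1+(1-\alpha)\mathcal D_0$ be the law of one instance of a bag, with mean $\mu_B$ and covariance $\Sigma_B$. Subscripts $0,1,B$ on $\mathbb E$ and on the standard deviation $\mathrm{sd}$ refer to $\mathcal D_0,\mathcal D_1,\mathcal D_B$. We put $\|b\|_B^2=\mathbb E_Bb^2$.

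Log-concavity is preserved by affine images, independent sums and conditioning on convex sets [16]. A distribution is *isotropic* if it has mean $0$ and covariance $I$.

**Fact 2.1** ([16, Thm. 5.14], [11]). *Every isotropic log-concave density $g$ in dimension at most $3$ satisfies $g(x)\le Ce^{-c|x|}$ everywhere, and $g(x)\ge c$ for $|x|\le r_0:=1/9$.*

In particular, if $f=\mathrm{pos}(t)$, then $t$ has constant sign under $\mathcal D_j$, so
$$\mathrm{sd}_j(t)\le 9\,|t(\mu_j)|.\tag{2}$$

The next lemma is standard. It is derived from [1] in Appendix A.1.

**Lemma 2.2.** *Let $\eta\in(0,1)$, and let $\hat{\mathbb E}$ be the average over $N\ge C\eta^{-2}(d+\log^2(1/\delta))$ iid samples from a log-concave distribution on $\mathbb R^d$. With probability $1-\delta$, all affine $b$ satisfy*
$$|\hat{\mathbb E}b^2-\mathbb Eb^2|\le\eta\,\mathbb Eb^2,\qquad |\hat{\mathbb E}b_+-\mathbb Eb_+|\le\eta\,(\mathbb Eb^2)^{1/2}.\tag{3}$$

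By polarization, (3) implies $|\hat{\mathbb E}b-\mathbb Eb|\le\eta\,\mathrm{sd}(b)$. It also implies that the empirical variance of $b$ has relative error at most $2\eta$.

**Fact 2.3** (Hopkins [10, Thm. 1.2]). *Given $N\ge C\log(1/\delta)$ iid copies of a random vector in $\mathbb R^d$ with covariance at most $s^2I$, a polynomial time algorithm estimates its mean to within $Cs\sqrt{d_\delta/N}$ with probability $1-\delta$.*

**Coordinates near the boundary.** Our analysis measures distances in a way adapted to the target.

**Definition 2.4.** Points $y_0,y_1$ are *central* if $|b(y_j)-b(\mu_j)|\le\frac{r_0}2\mathrm{sd}_j(b)$ for all affine $b$ and both $j$. A *frame* consists of central points $y_0,y_1$ and an affine function $t$ with $f=\mathrm{pos}(t)$, such that $t_1:=t(y_1)$ and $t_0:=-t(y_0)$ satisfy $1\le\min(t_0,t_1)\le4$.

For central points, (2) gives $\frac12|t(\mu_j)|\le t_j\le\frac32|t(\mu_j)|$. So they can always be completed to a frame by scaling $t$. By Fact 2.1, every halfspace containing $y_j$ has $\mathcal D_j$-mass at least an absolute constant $c_*\in(0,1/4]$.

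Fix a frame. Let $\varphi$ be the density of $t$ at $0$ under $\mathcal D$, and put
$$\lambda=\Lambda\varphi .$$
Let $\mathcal D_H$ be the normalized restriction of the density of $\mathcal D$ to $H=\{t=0\}$. Let $\mathcal A$ be the $d$-dimensional space of affine functions with $b(y_0)=b(y_1)$. Since $t\notin\mathcal A$, the form $\langle b,b'\rangle_H=\mathbb E_{\mathcal D_H}[bb']$ is an inner product on $\mathcal A$.

A *chart* is a map $z$ with one or two coordinates, each in $\mathcal A$, that vanishes at $y_0,y_1$ and has identity covariance under $\mathcal D_H$. Any two members of $\mathcal A$ are affine functions of a common chart. Let $g(t,z)$ be the log-concave density of $(t,z)$ under $\mathcal D$. Then $g(0,\cdot)/\varphi$ is the density of $z$ under $\mathcal D_H$. In these coordinates $y_1=(t_1,0)$ and $y_0=(-t_0,0)$. Let $M,M_1,M_0$ be the suprema of $g$ over $t=0$, $t>0$ and $t<0$ respectively.

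The following lemma is proved in Appendix A.2.

**Lemma 2.5.** *For every frame and every chart:*

(a) *$\varphi\asymp M\le M_j\le Cg(y_j)$, and $g(u,0)\ge cM$ for $|u|\le1$. The mean of $z$ under $\mathcal D_H$ has norm at most $C$, so $\|s+w\cdot z\|_H\asymp|s|+|w|$.*

(b) *$g(t,z)\le C\varphi\, e^{C|t|-c|z|}$.*

(c) *For $0<\rho\le\frac12$, the function $\mathrm{osc}_\rho(z)=\sup_{|u|\le\rho}|g(u,z)-g(0,z)|$ satisfies $\int(1+|z|^2)\,\mathrm{osc}_\rho(z)\,dz\le C\varphi\rho$.*

(d) *$p_j\ge c\varphi$ for both $j$, and $p_j\le C\varphi$ if $t_j\le4$. Hence $c\le\lambda\le Cq$.*

(e) *Let $\Delta,b$ be affine in $z$, let $\|\Delta\|_H\le\sigma\le c$, and let $U=\{|t|\le2\sigma+|\Delta|\}$. Then $g\le C\varphi e^{-c|z|}$ on $U$, and $\mathbb E_{\mathcal D}[\mathbb 1_U|b|^i]\le C\varphi\sigma\|b\|_H^i$ for $0\le i\le4$. In particular $\mathcal D(\mathrm{pos}(t+\Delta)\ne f)\le C\varphi\sigma$.*

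## 3 Bag distribution statistics estimation

### 3.1 Class means

> **Algorithm 1: ClassMeans.** Input: $n$ bags.
>
> 1. Let $\hat{\mathbb E}$ be the average over all $nq$ instances, and let $\hat\mu_B,\hat\Sigma_B$ be their mean and covariance.
> 2. Let $\hat W$ be $1/q$ times the empirical covariance of the $n$ bag sums.
> 3. Let $\nu$ be the largest eigenvalue of $I-\hat\Sigma_B^{-1/2}\hat W\hat\Sigma_B^{-1/2}$, with unit eigenvector $u$.
> 4. For each of the two signs, set $\hat v=\pm\sqrt{\nu/\beta}\,\hat\Sigma_B^{1/2}u$ and return $y_1=\hat\mu_B+(1-\alpha)\hat v$ and $y_0=\hat\mu_B-\alpha\hat v$.

For affine $b$ define the loss and its label-free estimate:
$$\mathcal L(b)=\frac{\mathbb E_Bb_+-\alpha b(\mu_1)}\beta=\frac{\mathbb E_1b_-}{1-\alpha}+\frac{\mathbb E_0b_+}{\alpha},\qquad \hat{\mathcal L}(b)=\frac{\hat{\mathbb E}b_+-\alpha b(y_1)}{\beta}.$$

**Lemma 3.1.** *Let $0<\zeta\le 1$ and $n\ge C(\zeta\beta)^{-2}(d+\log^2(1/\delta))$. With probability $1-\delta/4$ there is a sign, called the right sign, for which all affine $b$ satisfy*
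$$|b(y_j)-b(\mu_j)|\le\zeta\,\mathrm{sd}_B(b),\qquad|\hat{\mathcal L}(b)-\mathcal L(b)|\le\zeta\|b\|_B,\qquad\tfrac12\|b\|_B^2\le\hat{\mathbb E}b^2\le2\|b\|_B^2 .$$
*If $k=q/2$, then on the same event the other sign is the right sign for $1-f$.*

*Proof.* Put $W=\alpha\Sigma_1+(1-\alpha)\Sigma_0$. Then $\Sigma_B=W+\beta vv^{\mathsf T}$, and a bag sum is log-concave with covariance $qW$.

Apply Lemma 2.2 with $\eta=c\zeta\beta$ to the positive instances, to the negative instances and to the bag sums. Exactly an $\alpha$ fraction of the instances is positive, so (3) also holds for $\hat{\mathbb E}$ and $\mathcal D_B$. This gives the third claim.

Work in coordinates with $\hat\Sigma_B=I$. Then $\|\Sigma_B-I\|\le C\eta$ and
$$I-\hat W=\beta vv^{\mathsf T}+E,\qquad\|E\|\le C\eta .$$
If $f=\mathrm{pos}(t)$, then (2) gives $\mathrm{sd}_B(t)\le\|t\|_B\le C(t(\mu_1)-t(\mu_0))\le C|v|\,\mathrm{sd}_B(t)$. Hence $|v|\ge c$.

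By Weyl's inequality, $\nu>0$ and all other eigenvalues of $I-\hat W$ are at most $\|E\|$ in absolute value. Therefore $\|\hat v\hat v^{\mathsf T}-vv^{\mathsf T}\|\le2\|E\|/\beta$. This matrix is the symmetric part of $(\hat v-v)(\hat v+v)^{\mathsf T}$, so its norm is at least $\frac12|\hat v-v||\hat v+v|$. For the sign with $\hat v\cdot v\ge0$ we get $|\hat v-v|\le C\eta/\beta$.

Now $\mu_1=\mu_B+(1-\alpha)v$, $\mu_0=\mu_B-\alpha v$ and $|\hat\mu_B-\mu_B|\le C\eta$. Thus $|y_j-\mu_j|\le C\eta/\beta$ and $\alpha|y_1-\mu_1|\le C\eta$. Together with (3), these give the first two claims. When $k=q/2$, exchanging the classes only negates $v$. ∎

### 3.2 Statistics of a band

Define
$$\psi(u)=\begin{cases}0&|u|\le1,\\ 2\,\mathrm{sign}(u)&1<|u|\le2,\\ \mathrm{sign}(u)&|u|>2.\end{cases}$$
For an affine function $a$ and a width $\sigma>0$, let $S=\{|a|\le2\sigma\}$. For $b\in\mathcal A$ and independent bags $B,B'$, put
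$$\Psi(B)=\sum_{x\in B}\psi\Big(\frac{a(x)}\sigma\Big),\qquad G_b(B)=\sum_{x\in B\cap S}b(x),$$
$$Z(b)=\tfrac12\big(\Psi(B)-\Psi(B')\big)\big(G_b(B)-G_b(B')\big).$$
The statistic $Z(b)$ is linear in $b$ and uses no labels.

**Lemma 3.2.** *Fix a frame, and let $a=t+\Delta$ with $\Delta\in\mathcal A$ and $\|\Delta\|_H\le\theta\le\sigma\le c$. For all $b\in\mathcal A$ and both $j$,*
$$\big|\mathbb EZ(b)-\lambda\langle\Delta,b\rangle_H\big|\le C\lambda(\sigma^2+\theta^2/\sigma)\|b\|_H,\tag{4}$$
$$\mathbb EZ(b)^2\le C(\lambda\sigma+\lambda^2\sigma^2)\|b\|_H^2,\tag{5}$$
$$\big|\mathbb E_{\mathcal D}[\mathbb 1_{f=j}\mathbb 1_S\,b^2]-2\sigma\varphi\|b\|_H^2\big|\le C\varphi(\sigma^2+\theta)\|b\|_H^2.\tag{6}$$

*Proof.* Take a chart for $\Delta$ and $b$. Let $r=\psi(a/\sigma)-\mathrm{sign}(t)$. Then $|r|\le3$, and both $r$ and $\mathbb 1_S$ vanish outside the set $U$ of Lemma 2.5(e).

Almost surely $\Psi(B)=2k-q+\sum_{x\in B}r(x)$. The instances of a bag, listed by class, are independent. Hence
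$$\mathbb EZ(b)=\mathrm{Cov}(\Psi,G_b)=\sum_jk_j\big(\mathbb E_j[r\mathbb 1_Sb]-\mathbb E_j[r]\,\mathbb E_j[\mathbb 1_Sb]\big).\tag{7}$$
By Lemma 2.5(d) and (e), the products of means contribute at most $C\sum_jk_j(\varphi\sigma/p_j)^2\|b\|_H\le C\lambda\sigma^2\|b\|_H$.

For the main term let $I_1=(0,\infty)$ and $I_0=(-\infty,0)$. Fix $z$ and consider
$$e_j(z)=\int_{I_j}r\,\mathbb 1_S\,g(t,z)\,dt-\Delta(z)g(0,z).$$

Suppose $|\Delta(z)|\le\sigma$. Substituting $u=t+\Delta$ gives
$$\int_{I_1}r\mathbb 1_S\,dt=\int_\Delta^{2\sigma}(\psi(u/\sigma)-1)\,du=\Delta,\qquad\int_{I_0}r\mathbb 1_S\,dt=\int_{-2\sigma}^\Delta(\psi(u/\sigma)+1)\,du=\Delta .$$
Since $|t|\le3\sigma$ on $S$ in this case, $|e_j(z)|\le12\sigma\,\mathrm{osc}_{3\sigma}(z)$.

Suppose instead $|\Delta(z)|>\sigma$. Then Lemma 2.5(e) gives $|e_j(z)|\le C\varphi|\Delta|e^{-c|z|}\le C\varphi(\Delta^2/\sigma)e^{-c|z|}$.

Multiply by $|b(z)|$ and integrate, using Lemma 2.5(a) and (c):
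$$\big|p_j\mathbb E_j[r\mathbb 1_Sb]-\varphi\langle\Delta,b\rangle_H\big|\le C\varphi(\sigma^2+\theta^2/\sigma)\|b\|_H .$$
Summing with weights $k_j/p_j$ in (7) proves (4).

The same two cases prove (6). If $|\Delta(z)|\le\sigma$, the section of $S$ in $I_j$ has length $2\sigma\pm\Delta(z)$. So for every $z$,
$$\Big|\int_{I_j}\mathbb 1_S\,g(t,z)\,dt-2\sigma g(0,z)\Big|\le C\sigma\,\mathrm{osc}_{3\sigma}(z)+C\varphi|\Delta(z)|e^{-c|z|},$$
and we integrate this against $b^2$.

For (5), Lemma 2.5(e) gives $\mathbb E\sum_{x\in B}|r(x)|^i\le C\lambda\sigma$ and $\mathbb E\sum_{x\in B\cap S}|b(x)|^i\le C\lambda\sigma\|b\|_H^i$ for $i=2,4$. Independent centered variables satisfy $\mathbb E(\sum\xi_l)^4\le\sum\mathbb E\xi_l^4+3(\sum\mathbb E\xi_l^2)^2$. Apply this to both factors of $Z(b)$ and use Cauchy–Schwarz. ∎

Given $n$ bags, define $Q(b,b')=\frac1{2\sigma n}\sum b(x)b'(x)$ on $\mathcal A$, where the sum runs over all their instances in $S$.

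**Lemma 3.3.** *In Lemma 3.2, suppose that $\sigma$ and $\theta/\sigma$ are at most a sufficiently small absolute constant, and that $n\ge C(d+\log^2(1/\delta))/\sigma$. With probability $1-\delta/8$,*
$$\big|Q(b,b)-\lambda\|b\|_H^2\big|\le\tfrac18Q(b,b)\qquad\text{for all }b\in\mathcal A.\tag{8}$$

*Proof.* Apply (6) to $b$ and to the constant $1$. It shows that $\mathcal D_j$ conditioned on $S$, which is log-concave, has second moments $(1\pm0.01)\|b\|_H^2$ on $\mathcal A$.

Let $N_j$ count the instances of class $j$ in $S$. By (6), a Chernoff bound and $\lambda\ge c$, we have $N_0+N_1=(1\pm0.02)\,2\sigma\lambda n$ with probability $1-\delta/16$.

Let $N^*$ be the sample size in Lemma 2.2 for $\eta=0.01$ and failure probability $\delta/32$. Given $N_j$, the instances of class $j$ in $S$ are iid. Apply Lemma 2.2 to them, after padding with extra samples if $N_j<N^*$. In either case their sum of $b^2$ is $((1\pm0.03)N_j\pm2N^*)\|b\|_H^2$. By the choice of $n$, the ratio $N^*/(\sigma\lambda n)$ is small. So $Q(b,b)=(1\pm0.1)\lambda\|b\|_H^2$, which implies (8). ∎

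## 4 Proof of Theorem 1.2

The algorithm uses absolute constants, fixed in this order: a large $L$, a small $\theta_0$, a small $\gamma$ and a large $C_1$. The constant $C_0$ in $m_0$ is chosen last. Write $\theta_i=2^{-i}\theta_0$ and $\omega(a)=\min\{a(y_1),-a(y_0)\}$.

> **Algorithm 2: PAC learner for LTFs over log-concave distributions.**
>
> Split the bags into four batches of size $n=\lfloor m/4\rfloor$. Run ClassMeans on batch 1. Perform Steps 1–3 for each of the two pairs $(y_0,y_1)$.
>
> 1. *Warm start.* Among affine $a$ with $a(y_1)-a(y_0)=1$ and $\hat{\mathbb E}a^2\le1000$, find $\tilde a$ minimizing $\hat{\mathcal L}(a)+\gamma\,\omega(a)$ to within $1/n$. Set $a=2\tilde a/\omega(\tilde a)$.
> 2. *Normalization.* Compute $Q$ from batch 2 with $\sigma=L\theta_0$. Let $b_1,\dots,b_d$ be a $Q$-orthonormal basis of $\mathcal A$. Put $\hat\lambda=Q(1,1)$, and let $J$ be the largest integer with $\hat\lambda\theta_J\ge16C_1d_\delta/n$.
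> 3. *Refinement.* For $i=0,\dots,J-1$:
>    - Take $n_i=\lceil C_1(d_\delta+J-i)(1+1/(\hat\lambda\theta_i))\rceil$ fresh pairs of bags from batch 3.
>    - For each pair compute $(Z(b_1),\dots,Z(b_d))$, using the current $a$ and $\sigma=L\theta_i$.
>    - Estimate the mean of this vector by Fact 2.3, with failure probability $2^{i-J}\delta/8$. Call the estimate $w$.
>    - Replace $a$ by $a-\sum_lw_lb_l$.
>
> Discard a run if $\omega(\tilde a)\le0$, if a step is undefined, or if it exhausts batch 3. Among the remaining hypotheses $\mathrm{pos}(a)$, return one that *satisfies* the most bags of batch 4, that is, labels exactly $k$ of their instances positive.

The objective in Step 1 is the minimum of two convex functions, which we minimize separately. In coordinates with $\hat\mu_B=0$ and $\hat\Sigma_B=I$, both are $\mathrm{poly}(q)$-Lipschitz, and the feasible set is a hyperplane section of a ball of constant radius. Projected subgradient descent therefore takes polynomial time, as do the other steps.

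The analysis rests on two lemmas, proved in Secs. 4.1 and 4.2. Both assume $m\ge m_0$.

**Lemma 4.1.** *With probability $1-\delta/4$, Step 1 for the right sign produces $a=t+\Delta$, where $(y_0,y_1,t)$ is a frame, $\Delta\in\mathcal A$ and $\|\Delta\|_H\le\theta_0/4$. If $k=q/2$, then on the same event the other sign does so for $1-f$.*

**Lemma 4.2.** *Given such a frame and such an $a$, with probability $1-\delta/4$ Steps 2 and 3 finish, and their output satisfies $\mathcal D(\mathrm{pos}(a)\ne f)\le Cd_\delta/(\Lambda n)$. The constant $C$ does not depend on $C_0$.*

*Proof (of Theorem 1.2).* If $k=q/2$, both runs succeed with probability $1-3\delta/4$, and either output meets the bound.

Let $k\neq q/2$. As in [6], bag satisfaction identifies the sign. With probability $1-\delta/2$ the run with the right sign succeeds. Its output $h$ then fails to satisfy a fresh bag with probability at most $\Lambda\,\mathcal D(h\ne f)\le Cd_\delta/n\le c_*/2$.

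Let $y_0,y_1$ be the central points of that run. Suppose the other run is not discarded, and let $h'=\mathrm{pos}(a')$ be its output. That run starts with a function that decreases in the direction $y_1-y_0$, and its updates lie in $\mathcal A$. So $a'(y_1)<a'(y_0)$, and $h'$ misclassifies some $y_j$. Hence
$$\mathcal D_j(h'\ne f)\ge c_*\quad\text{for some }j.\tag{9}$$

The number of instances that $h'$ labels positive in a bag is $X_1+X_0$, where the $X_j$ are independent binomials with $k_j$ trials. Suppose $\Pr[X_1+X_0=k]>1-c_*$. Then each $X_j$ has an atom of mass greater than $1-c_*\ge3/4$. The two atoms occur together with probability above $1/2$, so they sum to $k$.

For a binomial law $P$ with $N$ trials and $0<i<N$,
$$P(i-1)+P(i+1)\ge2P(i)\sqrt{\tfrac{i(N-i)}{(i+1)(N-i+1)}}\ge P(i),$$
so $P(i)\le1/2$. Both atoms are therefore endpoints. As $q-k\ne k$, they must be $X_1=k$ and $X_0=0$. This contradicts (9).

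Thus $h'$ fails to satisfy a bag with probability at least $c_*$. By Hoeffding's inequality, batch 4 selects $h$ with probability $1-\delta/4$. ∎

Corollary 1.3 follows from $\Lambda\ge q$ and Appendix A.3.

### 4.1 Proof of Lemma 4.1

Apply Lemma 3.1 with $\zeta=c\gamma^2/\sqrt\kappa$ and take the right sign. The rest of the proof is deterministic, so for $k=q/2$ it applies equally to the other sign and $1-f$.

Since $\Sigma_B\preceq\kappa\Sigma_j$, the points $y_0,y_1$ are central. Scale $t$ so that $\min(t_0,t_1)=1$, and put $K=t_0+t_1$. For the index $j$ with $t_j=1$, the definition of $\kappa$ and (2) give
$$K\le\tfrac32\big(t(\mu_1)-t(\mu_0)\big)\le\tfrac32\sqrt\kappa\,\mathrm{sd}_j(t)\le C\sqrt\kappa .$$
Also $\hat{\mathbb E}t^2\le2\cdot82\max_jt(\mu_j)^2\le656K^2$, so $t/K$ is feasible in Step 1.

In this proof write $a=K\tilde a=t+\Delta$ and $\omega=\omega(a)$. Then $\Delta\in\mathcal A$, and $\|a\|_B,\|t\|_B\le CK$. The objective is positively homogeneous, $\mathcal L(t)=0$ and $\omega(t)=1$. Hence
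$$\mathcal L(a)+\gamma\omega\le\gamma+C\zeta K+K/n\le\gamma+\gamma^2 .$$
Together with Lemma 3.1 this yields
$$\mathbb E_1a_-+\mathbb E_0a_+\le\gamma(1+\gamma-\omega),\qquad|a(\mu_j)-a(y_j)|\le\tfrac12.\tag{10}$$

These conditions are unchanged if we swap the classes and negate $a$ and $t$. So assume $\omega=a(y_1)$. Write $\Delta=s+\rho z$ in a one-dimensional chart, with $\rho\ge0$. Then $\omega=t_1+s$. By (10), $\omega\le1+\gamma$, and so $s\le\gamma$.

**Points of high density cannot be badly misclassified.** Let $x$ be a point of the $(t,z)$-plane with $t(x)\ge0$ and $g(x)\ge c'M_1$. Let $0<\tau\le1$. The map $X\mapsto(1-\tau)x+\tau X$ sends $\{t>0\}$ into itself and has Jacobian $\tau^2$. By log-concavity, the density at the image of $X$ is at least $\min\{g(x),g(X)\}\ge c'g(X)$. A change of variables and Jensen's inequality give
$$\mathbb E_1a_-\ge c'\tau^2\big((1-\tau)a(x)+\tau a(\mu_1)\big)_- .\tag{11}$$

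**The point $y_1$ is near the boundary.** Suppose $t_1>4$. The function $\log g(u,0)$ is concave. By Lemma 2.5(a) it increases by at most $C$ from $u=-1$ to $u=0$, so its slope is at most $C$ for $u\ge0$. Therefore $x=(t_1-4,0)$ has $g(x)\ge cg(y_1)\ge cM_1$.

Since $a(x)=\omega-4$ and $a(\mu_1)\le\omega+\frac12$, (11) with $\tau=\frac12$ gives $\mathbb E_1a_-\ge c(\frac74-\omega)$. For small $\gamma$ this contradicts (10). Hence $t_1\le4$.

**The error $\Delta$ is small.** Lemma 2.5(a), (b) and (d) now give $M_1\asymp M\asymp p_1$. Under $\mathcal D_1$ the pair $(t,z)$ thus has density at most $C$. By Fact 2.1 its covariance matrix has determinant at least $c$. By (2), $\mathrm{sd}_1(t)\le C$. So the vector $(0,1)$ has Mahalanobis length at most $C$ for this covariance.

Since $y_1$ is central, Fact 2.1 gives an absolute $r_1>0$ with $g(t_1,-5r_1)\ge cM_1$. The points $(t_1,0)$ and $(-1,0)$ also have density at least $cM_1$. As $t_1\le4$, the point $x=(0,-r_1)$ lies in the convex hull of these three points. So $g(x)\ge cM_1$.

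Let $\xi=a(x)_-=(\rho r_1-s)_+$, and suppose $\xi>\gamma$. Use (11) with $\tau=\min(\xi,1)/8$ and $a(\mu_1)\le2$, and then (10):
$$c\,\xi\min(\xi,1)^2\le\mathbb E_1a_-\le\gamma(\gamma-s)\le\gamma(\gamma+\xi)\le 2\gamma\xi .$$
So for small $\gamma$ we have $\xi\le C\sqrt\gamma$ in all cases. From $-\xi\le s\le\gamma$ and $\rho r_1\le\xi+s$ we get $|s|+\rho\le C\sqrt\gamma$. Hence $\|\Delta\|_H\le C\sqrt\gamma$.

Finally, $\omega=\min(t_1+s,t_0-s)\in[\frac12,2]$. Step 1 outputs $(2/\omega)t+(2/\omega)\Delta$, and $(y_0,y_1,2t/\omega)$ is a frame. Choose $\gamma$ so that $4C\sqrt\gamma\le\theta_0/4$. ∎

### 4.2 Proof of Lemma 4.2

Choose $L$ large and then $\theta_0$ small, so that $1/L$ and $L^2\theta_0$ are sufficiently small. By Lemma 3.3, (8) holds with probability $1-\delta/8$. Assume it does, and write $|b|_Q=Q(b,b)^{1/2}$. Note that $\hat\lambda\asymp\lambda$.

**Contraction.** We claim that round $i$ starts with $a=t+\Delta$, where $\Delta\in\mathcal A$ and
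$$|\Delta|_Q\le\tfrac12\sqrt\lambda\,\theta_i .\tag{12}$$
By (8), this holds for $i=0$, and it implies $\|\Delta\|_H\le\theta_i$.

Assume (12). Let $\Delta'=\Delta-\sum_lw_lb_l$. For a unit vector $u$ put $b=\sum_lu_lb_l$, so that $\|b\|_H^2\le9/(8\lambda)$. Then
$$Q(\Delta',b)=\big[Q(\Delta,b)-\lambda\langle\Delta,b\rangle_H\big]+\big[\lambda\langle\Delta,b\rangle_H-\mathbb EZ(b)\big]+\big[\mathbb EZ(b)-u\cdot w\big].$$
Each bracket is at most $\sqrt\lambda\,\theta_i/16$ in absolute value:

- The first is at most $|\Delta|_Q/8$, by (8) and polarization.
- The second is at most $C\sqrt\lambda\,\theta_i(L^2\theta_0+1/L)$, by (4).
- For the third, (5) gives $\mathbb EZ(b)^2\le CL^2\lambda\theta_i^2(1+1/(\lambda\theta_i))$. For large $C_1$, Fact 2.3 then gives the bound for all $u$ at once, except with probability $2^{i-J}\delta/8$.

Hence $|\Delta'|_Q\le\frac14\sqrt\lambda\,\theta_i$, which is (12) for $i+1$. The failure probabilities of all rounds sum to at most $\delta/8$.

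**Number of bags.** Since $c\le\lambda\le Cq$ and $m\ge m_0$, we have $0\le J\le\log_2q+\log_2(Cn/d_\delta)$. The rounds use
$$2\sum_{i<J}n_i\le4C_1\Big(J(d_\delta+J)+\frac1{\hat\lambda\theta_J}\sum_{l\ge1}(d_\delta+l)2^{-l}\Big)\le4C_1J(d_\delta+J)+\frac n2$$
bags. As $m\ge C_0(d_\delta+\log q)\log q$, the first term is at most $n/2$ for large $C_0$. So batch 3 suffices.

**Error.** By maximality of $J$, $\theta_J\le32C_1d_\delta/(\hat\lambda n)$. Lemma 2.5(e) and $\lambda=\Lambda\varphi$ give
$$\mathcal D(\mathrm{pos}(a)\ne f)\le C\varphi\theta_J\le\frac{Cd_\delta}{\Lambda n}.\qquad∎$$

## 5 Proofs of Theorems 1.4 and 1.5

We use Fano's inequality in the following form. Suppose that each of $N$ laws has KL divergence at most $D$ from a common reference law, and that the true one can be identified with probability $3/4$. Then $D\ge\frac34\log N-\log2$.

### 5.1 Proof of Theorem 1.4

Take a frame with $y_j=\mu_j$, and let $\theta>0$ be small. By a volume argument there are $8^d$ functions $\Delta\in\mathcal A$ with $\|\Delta\|_H\le\theta$ and pairwise distances at least $\theta/8$. The family consists of the LTFs $f_\Delta=\mathrm{pos}(t+\Delta)$. By Lemma 2.5(e), each differs from $f$ on mass at most $C\varphi\theta$.

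**Separation.** Take a chart for two members $\Delta\neq\Delta'$. Let $V$ be the ball of radius $r_0$ around the mean of $z$ under $\mathcal D_H$. On $V$ we have $g(0,z)\ge c\varphi$ and $|\Delta|,|\Delta'|\le C\theta$. Also $\int_V|\Delta-\Delta'|\,dz\ge c\theta$. By Lemma 2.5(c),
$$\mathcal D(f_\Delta\ne f_{\Delta'})\ge\int_V|\Delta-\Delta'|\,\big(g(0,z)-\mathrm{osc}_{C\theta}(z)\big)\,dz\ge c\varphi\theta-C\varphi\theta^2 .$$

Set $\theta=C'\varepsilon/\varphi$ for a large constant $C'$. Lemma 2.5(d) gives $\varphi\asymp p_*$, so $\theta$ is as small as required when $\varepsilon\le cp_*$. All pairwise distances then lie in $[3\varepsilon,C\varepsilon]$, and are below $1-3\varepsilon$. A hypothesis of error at most $\varepsilon$ therefore identifies the target, also when $k=q/2$.

**The term $d$.** Let $P_1$ have density proportional to $e^{-t_-/\theta}$ with respect to $\mathcal D$. By Lemma 2.5(b), its normalizing constant $T$ is at most $p_1+C\varphi\theta$.

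The positive class of $f_\Delta$ has mass $p'\ge p_1-C\varphi\theta\ge p_1/2$. Moreover $f_\Delta\,t_-\le|\Delta|\,\mathbb 1[|t|\le|\Delta|]$. By Lemma 2.5(e), the divergence of this class from $P_1$ is
$$\log\frac{T}{p'}+\frac{\mathbb E_{\mathcal D}[f_\Delta t_-]}{p'\theta}\le\frac{C\varphi\theta}{p_1}\le\frac{C\varepsilon}{p_1}.$$
The negative class is handled symmetrically. So $m$ labeled bags have divergence at most $C\varepsilon\Lambda m$ from a fixed law. Fano's inequality gives $m\ge cd/(\Lambda\varepsilon)$.

**The term $\log(1/\delta)$.** Fix two members of the family. Their class $j$ distributions are at total variation distance at most $C\varepsilon/p_j\le1/2$. The two labeled samples can thus be coupled to agree with probability at least
$$\prod_j(1-C\varepsilon/p_j)^{mk_j}\ge e^{-2C\varepsilon\Lambda m}.$$
On that event the learner fails for one of the two targets. Hence $2\delta\ge e^{-2C\varepsilon\Lambda m}$, and $m\ge c\log(1/\delta)/(\Lambda\varepsilon)$. ∎

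### 5.2 Proof of Theorem 1.5

For $0<\rho\le1/2$, take a maximal set of unit vectors that contains two orthogonal vectors and has pairwise $|u\cdot u'|\le\rho$. A cap $\{u:u\cdot u_0\ge\rho\}$ has measure at most $e^{-d\rho^2/2}$. So the set has $N\ge\max\{2,\frac12e^{d\rho^2/2}\}$ members.

These targets are well separated. By symmetry let $\ell\ge0$. With probability at least $c\beta$ we have $\ell<u\cdot x\le\ell+1$. Given this, $u'\cdot x\le\ell$ with probability at least $\Phi(-1)$. The same holds with $-u'$ in place of $u'$, which covers complements when $k=q/2$. So the learner identifies $u$ within the set.

Let $P_0=\mathcal D^{\otimes q}$ and $\pi_k=\Pr[\mathrm{Bin}(q,\alpha)=k]$. The law of a bag for $f_u$ has density
$$R_u=\mathbb 1\Big[\sum_{x\in B}f_u(x)=k\Big]\Big/\pi_k$$
with respect to $P_0$. Since $k$ is the mode, $\pi_k\ge1/(q+1)$.

**Part 1.** One bag has divergence at most $\log(q+1)$ from $P_0$. Take $\rho=1/2$ and apply Fano's inequality. This proves the claim for large $d$. For bounded $d$ it follows because at least one bag is needed.

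**Part 2.** We use the pairwise correlation method of [9]. Take $\rho=\sqrt{2s/d}$. Gaussian tail bounds give $1+\ell^2\le C\log(1/\beta)$ and $e^{-\ell^2/2}\le C(1+|\ell|)\beta$. In particular $\rho\le1/(2+2\ell^2)$.

Let $\varrho$ be the correlation coefficient of $f_u$ and $f_{u'}$, for $u\ne u'$. The Hermite expansion gives $|\varrho|\le|u\cdot u'|\le1/2$. Plackett's formula for the bivariate normal cdf gives
$$|\varrho|=\frac1\beta\left|\int_0^{u\cdot u'}\frac{e^{-\ell^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\right|\le \frac{C\rho\, e^{-\ell^2}}{\beta}\le C\rho\beta\log(1/\beta).$$

Expand $R_u$, as a function of the $q$ labels, in the $\alpha$-biased Fourier basis. This gives $\mathbb E_{P_0}[R_uR_{u'}]=\sum_iw_i\varrho^i$ with weights $w_i\ge0$ and $w_0=1$. Also $w_1=0$, because each label still has mean $\alpha$ when the sum is conditioned to be $k$.

Next, $\pi_k\sum_iw_i2^{-i}$ is the probability that the sum remains $k$ after each label is resampled with probability $1/2$. The new sum has an independent summand $\mathrm{Bin}(k,(1+\alpha)/2)$, of variance at least $q\beta/4$. So this probability is at most $C/\sqrt{q\beta}$. Stirling's formula gives $\pi_k\ge c/\sqrt{q\beta}$. Hence $\sum_iw_i2^{-i}\le C$, and
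$$\big|\mathbb E_{P_0}[(R_u-1)(R_{u'}-1)]\big|\le C\varrho^2\le\frac1{4n},\qquad\mathbb E_{P_0}(R_u-1)^2\le q .\tag{13}$$

Let the oracle answer a query $F$ with $\mathbb E_{P_0}F$ whenever this is allowed. Suppose it is not allowed for $u$. Let $\pi$ be the mean of $F$ under the target $f_u$, and let $e_u=\pi-\mathbb E_{P_0}F=\mathbb E_{P_0}[F(R_u-1)]$. Then
$$0<\mathrm{Var}_{P_0}F\le\pi(1-\pi)+|e_u|\le2ne_u^2 .$$
If $N'$ such vectors have the same sign of $e_u$, then Cauchy–Schwarz and (13) give $N'^2/(2n)\le N'q+N'^2/(4n)$. So $N'\le4nq$, and the answer $\mathbb E_{P_0}F$ is allowed for all but $8nq$ vectors.

Fix the learner's coins and run it on these answers for $T$ queries. The run is valid for all but $8nqT$ vectors, and its output is correct for at most one vector. Averaging over the coins gives $8nqT+1\ge\frac34N$. Therefore $T\ge N/(32nq)\ge e^s/(64nq)$. ∎

## 6 Conclusion and Future work

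For LTFs over log-concave distributions, after a start-up cost that does not depend on the accuracy, a polynomial time learner gets as much from an unlabeled bag as any learner gets from a labeled one, up to a constant factor.

The start-up cost is not completely determined. Logarithmic gaps remain in the Gaussian worst case, and we do not know whether the factor $\kappa$ is necessary. We have not optimized the constants or evaluated the algorithm experimentally. It would also be interesting to find the optimal rate when the label proportions are noisy.

## References

[1] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* 349, 2011. arXiv:1012.0294.

[2] L. Applebaum, T. Dick, C. Gentile, H. Kaplan, T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.

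[3] P. Awasthi, M. F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM* 63(6), 2017.

[4] M. F. Balcan, A. Broder, T. Zhang. Margin based active learning. *COLT*, 2007.

[5] M. F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[6] A. Brahmbhatt, R. Saket, A. Raghuveer. PAC learning linear thresholds from label proportions. *NeurIPS*, 2023. arXiv:2310.10098.

[7] R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, U. Stemmer. Nearly optimal sample complexity for learning with label proportions. arXiv:2505.05355, 2025.

[8] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438, 2023.

[9] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64(2), 2017.

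[10] S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.* 48(2), 2020.

[11] A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44(6), 2016. See Thm. 5 of arXiv:1404.2298.

[12] R. Koenker, G. Bassett. Regression quantiles. *Econometrica* 46(1), 1978.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. *COLT*, 2024.

[15] P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks* 6(6), 1995.

[16] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30(3), 2007.

[17] G. Patrini, R. Nock, T. Caetano, P. Rivera. (Almost) no label no cry. *NeurIPS*, 2014.

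[18] N. Quadrianto, A. Smola, T. Caetano, Q. Le. Estimating labels from label proportions. *JMLR* 10, 2009.

[19] R. Saket. Learnability of linear thresholds from label proportions. *NeurIPS*, 2021.

[20] R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. *NeurIPS*, 2022.

[21] C. Scott, J. Zhang. Learning from label proportions: a mutual contamination framework. *NeurIPS*, 2020.

[22] F. Yu, K. Choromanski, S. Kumar, T. Jebara, S. F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.

## Appendix A Useful Tools

### A.1 Proof of Lemma 2.2

We may assume that the distribution is isotropic. Then $b(x)=w\cdot(1,x)$ has $\mathbb Eb^2=|w|^2$.

Let $Y=\sup_{|w|\le1}N|\hat{\mathbb E}b_+-\mathbb Eb_+|$, and let $\epsilon_i$ be independent random signs. Symmetrization and contraction [13, Lemma 6.3 and Thm. 4.12] give the first inequality in
$$\mathbb Ee^{sY}\le\mathbb E\exp\Big(4s\Big|\sum_i\epsilon_i(1,x_i)\Big|\Big)\le5^{d+1}e^{CNs^2}\qquad(0\le s\le c).$$
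The second uses a $\frac12$-net of the sphere and the exponential tails of Fact 2.1. Markov's inequality with $s=c\eta$ proves the second bound in (3). Applying that bound to $\pm b$ also controls $\hat{\mathbb E}x$.

By [1, Thm. 1 and Example 2], $N\ge d'$ isotropic log-concave samples in $\mathbb R^{d'}$ satisfy $\|\hat{\mathbb E}xx^{\mathsf T}-I\|\le C\sqrt{d'/N}$ with probability at least $1-2e^{-c\sqrt{d'}}$. Append independent Gaussian coordinates to reach $d'=d+\lceil C\log^2(1/\delta)\rceil$. Together with the bound on $\hat{\mathbb E}x$, this gives the first bound in (3), after rescaling $\eta$ and $\delta$ by constants. ∎

### A.2 Proof of Lemma 2.5

(a) Fact 2.1, applied to $z$ under $\mathcal D_H$, gives $M\asymp\varphi$.

Let $x$ lie in $\{t=0\}$, and let $x'$ lie on side $j$ with $g(x')>0$. Then $M_j\ge g(x)^{1-\tau}g(x')^\tau$ for all $\tau\in(0,1)$. Letting $\tau\to0$ gives $M\le M_j$.

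Fact 2.1, applied to $(t,z)$ under $\mathcal D_j$, gives $g(y_j)\ge cM_j$ because $y_j$ is central. By log-concavity $g(u,0)\ge cM$ on $[-t_0,t_1]\supseteq[-1,1]$. In particular $g(0,0)\ge c\varphi$. The upper bound of Fact 2.1 then forces the mean of $z$ under $\mathcal D_H$ to have norm at most $C$. It follows that $g(0,z)\le C\varphi e^{-c|z|}$.

(b) Put $\bar g=g/M$. Then $\bar g(0,\cdot)\le1$, and $\bar g(u,0)\ge e^{-A}$ on $[-1,1]$ for an absolute constant $A$. For $\rho>0$ and $|u|\le\rho$,
$$\Big(0,\frac z{1+\rho}\Big)=\frac1{1+\rho}(u,z)+\frac\rho{1+\rho}\Big(-\frac u\rho,0\Big).$$
Log-concavity gives
$$\bar g(u,z)\le e^{A\rho}\,\bar g\Big(0,\frac z{1+\rho}\Big)^{1+\rho}.\tag{14}$$
Take $\rho=|u|$ and use $\bar g(0,z)\le Ce^{-c|z|}$.

(c) For $|u|\le\rho\le\frac12$ we also have $(u,z)=(1-\rho)(0,\frac z{1-\rho})+\rho(\frac u\rho,0)$. Combining this with (14) and $\bar g(0,\cdot)\le1$,
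$$e^{-A\rho}g\Big(0,\frac z{1-\rho}\Big)\le g(u,z)\le e^{A\rho}g\Big(0,\frac z{1+\rho}\Big).\tag{15}$$
So $\mathrm{osc}_\rho(z)$ is at most the difference of the two outer terms. Let $n_z$ be the dimension of the chart. For $i=0,2$, the integral of this difference against $|z|^i$ is
$$\big(e^{A\rho}(1+\rho)^{n_z+i}-e^{-A\rho}(1-\rho)^{n_z+i}\big)\int|z|^ig(0,z)\,dz\le C\varphi\rho .$$

(d) By (15), the density of $t$ is at least $c\varphi$ on $[-\frac12,\frac12]$. So $p_j\ge c\varphi$. If $t_j\le4$ then $\mathbb E_j|t|\le8$, so at least half the mass of $\mathcal D_j$ lies in $\{|t|\le16\}$. Part (b) then gives $p_j\le C\varphi$. The bounds on $\lambda=\sum_jk_j\varphi/p_j$ follow, since $t_j\le4$ for some $j$.

(e) By (a), $|t|\le C\sigma(1+|z|)$ on $U$. For small $\sigma$, part (b) thus gives $g\le C\varphi e^{-c|z|}$ on $U$. Integrate first over $t$ and then over $z$, using $|b|\le C\|b\|_H(1+|z|)$. Finally, $\mathrm{pos}(t+\Delta)$ and $f$ can differ only where $|t|\le|\Delta|$. ∎

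### A.3 Bounds on $\kappa$

Let $b$ be affine with mean $0$ and variance $1$ under $\mathcal D$. The exponential tails of Fact 2.1 give $\mathbb E_jb^2\le C\log^2(1/p_*)$. Under $\mathcal D_j$ the density of $b$ is at most $C/p_*$, so $\mathrm{sd}_j(b)\ge cp_*$. Hence $\kappa\le Cp_*^{-2}\log^2(1/p_*)$.

For a Gaussian, an affine change of coordinates gives $\mathcal D=N(0,I)$ and $f=\mathrm{pos}(x_1-\ell)$. Then $\Sigma_j=\mathrm{diag}(\mathrm{sd}_j(x_1)^2,1,\dots,1)$, and $v$ lies along the first axis. Gaussian tail bounds give $\mathbb E_jx_1^2\le C(1+\ell^2)$. They also bound the density of $x_1$ under $\mathcal D_j$ by $C(1+|\ell|)$, so $\mathrm{sd}_j(x_1)^2\ge c/(1+\ell^2)$. Hence $\kappa\le C(1+\ell^4)$. ∎
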